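# Underflow Limits the Accuracy of the Proximal Point Method for Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal point method IPOT was designed to compute exact Wasserstein distance without the underflow that restricts the Sinkhorn algorithm. We study IPOT when stored matrix entries below $e^{-R}$ become zero and all other arithmetic is exact. For $n$ points with uniform weights and $R\ge\max\{100,20\log n\}$, we prove the following about its feasible limits.

(a) For costs in $[0,1]$, $R=n^{o(1)}$ and suitable $n$, the error can be at least $(1-o(1))\log n/R$, for all proximal parameters and every fixed number of inner iterations. Sinkhorn attains error $\log n/R$ in the same arithmetic.

(b) On two independent uniform samples from a circle, with Euclidean cost, the relative error stays bounded away from zero in probability. This holds for exact proximal steps if $R=o(\sqrt n)$, where the exponent $1/2$ is sharp, and for every fixed number of inner iterations if $R\le n^{1/40}$.

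(c) In the plane, exact steps can overestimate the distance by a factor $\Omega(\sqrt{n/R})$.

We also give a planar instance with 5001 nearly equally weighted points on which exact steps, at the double precision threshold, err by a factor above four.

## 1 INTRODUCTION

Computing the Wasserstein distance between two discrete distributions $\mu,\nu$ means solving the linear program

$$W=\min_{\Gamma\in\Sigma(\mu,\nu)}\langle C,\Gamma\rangle. \tag{1}$$

Here $C\ge0$ is the cost matrix, and $\Sigma(\mu,\nu)$ is the set of *plans*, the nonnegative matrices with marginals $\mu$ and $\nu$.

The Sinkhorn algorithm (Cuturi, 2013) approximates (1) by scaling the matrix $e^{-C/\epsilon}$. Suppose that the costs lie in $[0,1]$ and that the smallest storable number is $e^{-R}$. Then $\epsilon=1/R$ causes no underflow in this matrix. For uniform weights on $n$ points, the resulting plan has error at most $\log n/R$. Weed (2018) gives a finer analysis of this bias.

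Xie et al. (2018) introduced IPOT to remove the bias. It multiplies the current plan by $e^{-C/\beta}$ for a moderate $\beta$, rescales the product with a few Sinkhorn iterations, and repeats. They argue heuristically that the rescaling protects the relevant entries, so that arbitrarily small regularization can be reached.

Later analyses largely concern exact arithmetic. Yang and Toh (2021) give implementable stopping rules for the inner loop. Chin and Schiffer (2026) identify IPOT with one inner iteration as annealed Sinkhorn with momentum. Lemley (2026), extending an example of Ma, constructs cycles of this recursion. Those cycles disappear if the inner problems are solved exactly.

Does IPOT really escape the limit imposed by underflow? A zero entry stays zero under multiplicative updates, so the answer depends on whether entries become tiny *before* they are needed. Methods that truncate on purpose guard against this by an optimality certificate (Sharify et al., 2011), by rebuilding the truncated kernel (Schmitzer, 2019), or by pricing (Hou et al., 2026). IPOT has no such safeguard. We are not aware of earlier lower bounds on the resulting error for problem (1).

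In this paper we show that IPOT cannot improve on the worst-case guarantee $\log n/R$ of Sinkhorn, even by a constant factor, in the range $20\log n\le R\le n^{o(1)}$. One instance defeats all proximal parameters and every fixed number of inner iterations, as well as exact inner solves.

The failure also occurs on ordinary data. For metric costs and exact steps, we prove that all long transport edges are lost when two point clouds are connected at a small scale and can be matched at a much smaller one. On random samples from a circle, the remaining edges force the mass to follow arcs where an optimal plan uses chords. Our bounds concern implementations that keep their zeros, and do not apply to those that rebuild the plan from potentials in the log domain.

## 2 PRELIMINARIES

### 2.1 Plans and Entropy

Let $\tau=e^{-R}$. Except in Section 5.2 and its proof, we assume

$$\mu=\nu=\mathbf 1/n,\qquad n\ge2,\qquad R\ge\max\{100,\,20\log n\}. \tag{2}$$

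Logarithms are natural, and exponentials of matrices are entrywise. Write $\mathrm{KL}(\Gamma\|Q)=\sum_{ij}\Gamma_{ij}\log(\Gamma_{ij}/Q_{ij})$ and $U=\mathbf{11}^\top/n^2$. Every plan satisfies $0\le\mathrm{KL}(\Gamma\|U)\le\log n$. The Sinkhorn plan with $\epsilon=1/s$ minimizes

$$\Phi_s(\Gamma)=\langle C,\Gamma\rangle+\mathrm{KL}(\Gamma\|U)/s,$$

which explains its error bound $\log n/s$.

### 2.2 Point Clouds

A finite subset of a metric space is *$\rho$-connected* if the graph joining its points at distance at most $\rho$ is connected. Its *covering number* $N(\rho)$ is the least number of cells of diameter at most $\rho$ that partition it. For a vector $g$, put $\operatorname{osc}g=\max g-\min g$.

## 3 THE PROXIMAL POINT METHOD WITH UNDERFLOW

A *schedule* is a sequence $\beta_t>0$ with $s_t:=\sum_{k\le t}1/\beta_k\to\infty$. It may depend on the instance. Let $[X]_\tau$ denote $X$ with its entries below $\tau$ set to zero.

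> **Algorithm 1** IPOT with underflow
>
> Set $\Gamma^{(1)}=\mathbf{11}^\top$ and $b=\mathbf 1/n$. For $t=1,2,\dots$:
>
> 1. $Q^{(t)}\leftarrow[e^{-C/\beta_t}\odot\Gamma^{(t)}]_\tau$.
> 2. Repeat $L$ times: $a\leftarrow\mu/(Q^{(t)}b)$, then $b\leftarrow\nu/(Q^{(t)\top}a)$.
> 3. $\Gamma^{(t+1)}\leftarrow\operatorname{diag}(a)\,Q^{(t)}\operatorname{diag}(b)$.

For $\tau=0$ and constant $\beta_t$, this is the algorithm of Xie et al., including its warm start. We also allow *exact steps*, written $L=\infty$, in which $\Gamma^{(t+1)}$ is the plan minimizing $\mathrm{KL}(\cdot\|Q^{(t)})$. The model describes flush-to-zero arithmetic and permanent pruning. It does not include rounding errors or gradual underflow.

The supports $S_t$ of $Q^{(t)}$ decrease. Let $S_\infty$ be their final value, or the last support if the run breaks down. Entries outside it are *deleted*. Define

$$\widehat W=\min\{\langle C,\Gamma\rangle:\ \Gamma\in\Sigma(\mu,\nu),\ \operatorname{supp}\Gamma\subseteq S_\infty\},$$

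with $\min\emptyset=\infty$. Every feasible limit point of the iterates costs at least $\widehat W$. With exact steps and no breakdown, the computed costs converge to $\widehat W$ (Lemma A.1).

## 4 THEORETICAL ANALYSIS

### 4.1 Worst-Case Error

We begin with a lower bound that holds however the algorithm is tuned.

**Theorem 4.1.** *Assume (2), and let $n$ be a multiple of $\lceil R\rceil^2$. There is $C\in[0,1]^{n\times n}$ such that, for every $L\in\{1,2,\dots,\infty\}$ and every schedule,*

$$\widehat W-W\ \ge\ \frac{\log n-34\log\lceil R\rceil-2}{R}.$$

For $R=n^{o(1)}$ the right side is $(1-o(1))\log n/R$. In particular, pruning at $\tau=n^{-c}$, for any fixed $c\ge20$, can cause the constant error $1/c-o(1)$. The next theorem shows that this order is correct.

**Theorem 4.2.** *Assume (2). If $C\in[0,1]^{n\times n}$, $L=\infty$ and all $\beta_t\ge1$, the run does not break down and*

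$$\widehat W-W\ \le\ \frac{2\log n}{R-2\log n-1}+e^{-R/4}.$$

### 4.2 Metric Costs

For the 1-Wasserstein distance, a geometric condition forces deletion.

**Theorem 4.3.** *Assume (2) and $L=\infty$. Let $C_{ij}=d(x_i,y_j)$ for a metric $d$. Suppose that $\{x_i\}$ is $\rho$-connected, with covering number $N=N(\rho)$, and that the points are indexed so that*

$$r:=\max_i d(x_i,y_i)\le\min\Big\{\frac{\rho}{10},\ \frac{R\rho}{160N}\Big\}.$$

*Then, for every schedule, all entries with $C_{ij}\ge11R\rho$ are deleted.*

An optimal plan may need such entries even when $r$ is small, because one long move can replace many short ones.

**Corollary 4.4.** *Assume (2) and $L=\infty$. There are two clouds of $n$ points in the plane, with Euclidean cost and $W>0$, such that $\widehat W\ge\frac1{300}\sqrt{n/R}\;W$ for every schedule.*

All proofs are in the appendix.

## 5 EXAMPLES AND A REMEDY

### 5.1 Two Samples from One Distribution

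Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on the unit circle, and let $C_{ij}=\|x_i-y_j\|_2$. Let $W_{\rm arc}$ be the optimal transport cost when distance is measured along the circle.

**Theorem 5.1.** *Let $n\to\infty$, with $R=R_n$ satisfying (2).*

*(a) Suppose that $L=\infty$ and $R=o(\sqrt n)$, or that $L$ is arbitrary and $R\le n^{1/40}$. With probability tending to one, $\widehat W\ge(1-o(1))W_{\rm arc}$ simultaneously for all schedules.*

*(b) For every $p>0$ there is $c>0$ such that, for all large $n$, $W_{\rm arc}\ge(1+c)W$ with probability at least $1-p$.*

*(c) If $L=\infty$, all $\beta_t\ge2$ and $R/(\sqrt n\log n)\to\infty$, then $\widehat W/W\to1$ in probability.*

Thus exact steps need $R=n^{1/2+o(1)}$ to obtain even the leading term of $W$ on these data.

### 5.2 Double Precision

The constants above are too large to say anything about double precision at practical sizes, so we give a separate instance. A *hairpin* of length $K$ and width $D$ consists of two parallel arms of length $(K-D)/2$, joined into a U shape by a perpendicular base of length $D$. Place $z_0,\dots,z_K$ along it at unit spacing.

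**Proposition 5.2.** *Take $K=5000$, $D=800$ and Euclidean cost. Let $\mu$ and $\nu$ weight all the points equally, except that $\mu$ gives $z_0$, and $\nu$ gives $z_K$, $1.001$ times the common weight. If $700\le R\le750$ and $L=\infty$, then $\widehat W\ge4.4\,W$ for every schedule.*

This range includes both $\tau=2^{-1022}$ and $\tau=2^{-1074}$.

### 5.3 Rounding Up

For exact steps, the obstruction can be removed within the same range of numbers. The idea of keeping multiplicative weights away from zero is that of Herbster and Warmuth (1998).

**Proposition 5.3.** *Assume (2), $C\in[0,1]^{n\times n}$, $L=\infty$ and $\beta_t=\beta\ge1$. If step 1 raises entries below $\tau$ to $\tau$ instead of deleting them, then*

$$\frac1T\sum_{t=1}^T\langle C,\Gamma^{(t+1)}\rangle-W\le\beta\Big(\frac{\log n}{T}+n^2e^{1-R}\Big).$$

## 6 CONCLUSION

When underflow is irreversible and $R=n^{o(1)}$ satisfies (2), IPOT has no worst-case accuracy advantage over Sinkhorn. It can also miss the Wasserstein distance by a constant factor on random planar data. For $\log n\ll R\le n^{o(1)}$, a factor $2+o(1)$ remains between Theorems 4.1 and 4.2. We also leave open whether the range $R=o(\sqrt n)$ in Theorem 5.1(a) extends to finite $L$.

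## References

- Cabrelli, C. and Molter, U. (1995). The Kantorovich metric for probability measures on the circle. *J. Comput. Appl. Math.* 57.
- Chin, S. J. K. and Schiffer, M. (2026). Annealed Sinkhorn with momentum. arXiv:2609.33814.
- Cuturi, M. (2013). Sinkhorn distances. *NeurIPS*.
- Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning* 32.
- Hou, D., Tang, T. and Toh, K.-C. (2026). A Bregman proximal point method with bound identification for linearly constrained optimal transport. arXiv:2612.15463.
- Lemley, H. (2026). When does BDRS converge? arXiv:2612.15340.
- Schmitzer, B. (2019). Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.* 41.
- Sharify, M., Gaubert, S. and Grigori, L. (2011). Solution of the optimal assignment problem by diagonal scaling algorithms. arXiv:1104.3830.
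- Weed, J. (2018). An explicit analysis of the entropic penalty in linear programming. arXiv:1806.01879.
- Xie, Y., Wang, X., Wang, R. and Zha, H. (2018). A fast proximal point method for computing exact Wasserstein distance. arXiv:1802.04307.
- Yang, L. and Toh, K.-C. (2021). Bregman proximal point algorithm revisited. arXiv:2105.10370.

---

# Appendix

Throughout, $s_0=0$ and $S_0$ is the set of all pairs.

## A Exact Proximal Steps

**Lemma A.1.** *For $L=\infty$, the iterate $\Gamma^{(t+1)}$ minimizes $\Phi_{s_t}$ among plans supported in $S_t$. If the run does not break down, its cost tends to $\widehat W$.*

*Proof.* Suppose $\Gamma^{(t)}_{ij}=e^{u_i+v_j-s_{t-1}C_{ij}}$ on its support, as holds for $t=1$. Then $Q^{(t)}_{ij}=e^{u_i+v_j-s_tC_{ij}}$ on $S_t$. Hence $\mathrm{KL}(\cdot\|Q^{(t)})-s_t\Phi_{s_t}$ is constant on plans supported in $S_t$. The Lagrange conditions on the support of the minimizer continue the induction. The last claim follows because $S_t=S_\infty$ eventually and $s_t\to\infty$. ∎

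### A.1 Proof of Theorem 4.2

If nothing is deleted, then $\widehat W=W$. Otherwise let the first deletion occur at step $t_0+1$. We have $t_0\ge1$ because $e^{-C/\beta_1}\ge1/e$.

The plan $\Gamma=\Gamma^{(t_0+1)}$ satisfies $\Gamma_{ij}\Gamma_{kl}\ge e^{-2s_{t_0}}\Gamma_{il}\Gamma_{kj}$. Summing over $k,l$ gives $\Gamma_{ij}\ge e^{-2s_{t_0}}/n^2$. A deletion therefore requires

$$s_{t_0}>\bar s:=(R-2\log n-1)/2.$$

Put $\phi_t=\Phi_{s_t}(\Gamma^{(t+1)})$. Then $\phi_{t_0}\le W+\log n/\bar s$.

Let $t\ge t_0$, and suppose that step $t+1$ deletes $N_t$ positive entries of $\Gamma^{(t+1)}$. Each is smaller than $e\tau$. By Birkhoff's theorem, $\Gamma^{(t+1)}$ is a mixture of permutation plans. Separating those that use a deleted entry gives

$$\Gamma^{(t+1)}=(1-\eta)\Gamma'+\eta\Gamma'',\qquad \operatorname{supp}\Gamma'\subseteq S_{t+1},\qquad \eta\le en\tau N_t<1.$$

In particular, the next step is feasible.

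The entropy of this mixture exceeds the average entropy of its parts by at most the binary entropy of $\eta$, which is at most $2\sqrt\eta$. Also $s_t\ge1$, and $0\le\Phi_{s_t}\le2$ on plans. Hence

$$\phi_{t+1}\le\Phi_{s_t}(\Gamma')\le\phi_t+2\eta+2\sqrt\eta\le\phi_t+4N_t\sqrt{en\tau}.$$

Since $\sum_tN_t\le n^2$, the total increase is at most $4\sqrt e\,n^{5/2}e^{-R/2}\le e^{-R/4}$ by (2). Finally, $\widehat W\le\phi_t$ for large $t$. ∎

### A.2 Proof of Proposition 5.3

Replacing $\Gamma^{(1)}$ by $U$ does not change $\Gamma^{(2)}$. Write $Q^{(t)}=e^{-C/\beta}\odot\tilde\Gamma$, so that $\Gamma^{(t)}\le\tilde\Gamma\le\Gamma^{(t)}+e\tau$ entrywise. The matrix $C/\beta+\log(\Gamma^{(t+1)}/\tilde\Gamma)$ has the form $u_i+v_j$. For an optimal plan $\Gamma^*$, it follows that

$$
\begin{aligned}
\langle C,\Gamma^{(t+1)}-\Gamma^*\rangle/\beta
&=\langle\Gamma^*,\log(\Gamma^{(t+1)}/\tilde\Gamma)\rangle-\mathrm{KL}(\Gamma^{(t+1)}\|\tilde\Gamma)\\
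&\le\mathrm{KL}(\Gamma^*\|\Gamma^{(t)})-\mathrm{KL}(\Gamma^*\|\Gamma^{(t+1)})+\log(1+en^2\tau).
\end{aligned}
$$

The last term comes from Jensen's inequality. Sum over $t$ and use $\mathrm{KL}(\Gamma^*\|U)\le\log n$. ∎

## B Any Number of Inner Iterations

The warm start acts as momentum, so small errors could accumulate over arbitrarily many steps. The next lemma excludes this when the kernels are close to a monotone family of doubly stochastic matrices.

**Lemma B.1.** *Assume (2), and let $6\le M\le n$ and $\bar s>0$. Suppose that symmetric doubly stochastic matrices $A(s)$ and numbers $c(s)\in[1/n,1]$ satisfy the following for $0\le s\le\bar s$.*

1. *All entries of $A(s)$ are at most $M/n$.*
2. *The $A(s)$ have a common orthogonal eigenbasis on $\mathbf 1^\perp$. The modulus of each corresponding eigenvalue is nondecreasing in $s$ and at most $1-M^{-2}$.*
3. *Every row and column of $c(s)e^{-sC}-A(s)$ has $\ell_1$ norm at most $M^{-16}/2$.*

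*Then, for every $L$ and every schedule, all entries with $C_{ij}\ge R/\bar s$ are deleted.*

*Proof.* Let $H_t$ equal $c(s_t)e^{-s_tC}$ on $S_t$ and zero elsewhere. We show by induction that, for $t\ge1$ with $s_t\le\bar s$, the next iterate exists and

$$e^{-1}H_t\le n\Gamma^{(t+1)}\le eH_t. \tag{3}$$

Given (3) at $t-1$, or directly if $t=1$, we have

$$\frac{e^{-s_tC_{ij}}}{en^2}\le\Gamma^{(t)}_{ij}e^{-C_{ij}/\beta_t}\le e^{-s_tC_{ij}}\qquad\text{on }S_{t-1}. \tag{4}$$

The upper bound at the first $t$ with $s_t>\bar s$ proves the lemma. The induction has four steps.

**Step 1: deletions are negligible.** By (4), every entry outside $S_t$ has $e^{-s_tC_{ij}}<en^2\tau$. By (2), $en^3\tau\le M^{-16}/2$. So every row and column of $H_t-A(s_t)$ has $\ell_1$ norm at most $M^{-16}$.

**Step 2: one normalization.** We consider vectors modulo constants. With $\bar z$ the mean of $z$, put

$$|z|=\max_i|z_i-\bar z|,\qquad\|z\|^2=\frac1n\sum_i(z_i-\bar z)^2,$$

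and let $\mathcal Z=\{z:|z|\le M^{-7},\ \|z\|\le3M^{-9}\}$.

Let $F(z)$ be either $-\log(H_te^z)$ or $-\log(H_t^\top e^z)$. For $z\in\mathcal Z$, Hoeffding's lemma and Step 1 give

$$\|F(z)+A(s_t)z\|_\infty\le\tfrac12M^{-14}+2M^{-16}\le M^{-14}. \tag{5}$$

Condition 1 and Cauchy–Schwarz give $|A(s_t)z|\le\sqrt M\|z\|$. Together with condition 2, this yields

$$\|F(z)\|\le(1-M^{-2})\|z\|+M^{-14}\le3M^{-9},\qquad |F(z)|\le3M^{-17/2}+2M^{-14}\le\tfrac13M^{-7}. \tag{6}$$

Thus both normalizations preserve $\mathcal Z$. If $u\in\mathcal Z$ and $v=-\log(H_t^\top e^u)$, then (5) gives $-1\le u_i+v_j\le1$. Hence (3) holds whenever the inner loop starts in $\mathcal Z$.

For $L=\infty$, Brouwer's theorem gives a fixed point in $\mathcal Z$ of the two normalizations composed. The corresponding scaling of $H_t$ has unit row sums and equal column sums, so it is doubly stochastic. It therefore equals $n\Gamma^{(t+1)}$, and (3) follows. From now on $L$ is finite.

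**Step 3: the outer recursion.** Let $v_t$ be the sum of the vectors $\log b$ obtained at the ends of steps $1,\dots,t$, with $v_0=v_{-1}=0$. In terms of $H_t$, the warm start is $2v_{t-1}-v_{t-2}$. For $L=1$ this is the momentum form used by Chin and Schiffer (2026) and Lemley (2026).

If this start lies in $\mathcal Z$, summing the errors (5) over $2L$ normalizations gives

$$v_t=\Lambda_t(2v_{t-1}-v_{t-2})+\xi_t,\qquad\Lambda_t=A(s_t)^{2L},\qquad\|\xi_t\|\le M^{-12}. \tag{7}$$

On $\mathbf 1^\perp$, the $\Lambda_t$ commute and $0\preceq\Lambda_t\preceq\Lambda_{t+1}\preceq(1-M^{-2})^2I$. At the last $t$ with $s_t\le\bar s$, define $\Lambda_{t+1}=\Lambda_t$.

**Step 4: an energy estimate.** For $0\le\lambda<1$, let $E_\lambda(v,w)^2=(1-\lambda)v^2+\lambda w^2$. If $v'=\lambda(v+w)$ and $w'=v'-v$, expansion gives

$$E_\lambda(v',w')^2=\lambda E_\lambda(v,w)^2.$$

For $0<\lambda\le\lambda'<1$ we have $E_{\lambda'}^2\le(\lambda'/\lambda)E_\lambda^2$. Consequently

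$$E_{\lambda'}(v',w')^2\le\lambda'E_\lambda(v,w)^2,$$

and this extends to $\lambda=0$ by continuity. Apply it in the common eigenbasis to

$$\mathcal E_t^2=\|(I-\Lambda_{t+1})^{1/2}v_t\|^2+\|\Lambda_{t+1}^{1/2}(v_t-v_{t-1})\|^2.$$

The error in (7) adds $(\xi_t,\xi_t)$ to the pair $(v_t,v_t-v_{t-1})$, and this addition has energy $\|\xi_t\|$. Therefore

$$\mathcal E_t\le(1-M^{-2})\mathcal E_{t-1}+M^{-12}.$$

As $\mathcal E_0=0$, we get $\mathcal E_t\le M^{-10}$ and $\|v_t\|\le M\mathcal E_t\le M^{-9}$. By (6), also $|v_t|\le M^{-7}/3$. The same bounds hold for $v_{t-1}$, so the next start $2v_t-v_{t-1}$ lies in $\mathcal Z$. This closes the induction. ∎

### B.1 Proof of Theorem 4.1

The instance has a long chain of free entries, which is useful only when closed by expensive ones. The free entries are too sparse to affect the scalings before the expensive ones underflow.

Put $w=\lceil R\rceil$, $K=w^2$, $k=n/K$ and $\delta=\log(kK^{-16})/R$. We may assume $\delta>0$, since otherwise the claimed bound is negative. By (2), $\delta<1$.

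Let $B$ be the $K\times K$ matrix with $B_{\alpha\alpha'}=1/2$ if $|\alpha-\alpha'|=1$ or $\alpha=\alpha'\in\{1,K\}$, and zero otherwise. Its eigenvalues are $\cos(\pi j/K)$ for $0\le j<K$. Index rows and columns by $(\alpha,i)\in[K]\times[k]$, and set

$$C_{(\alpha,i),(\alpha',i')}=\begin{cases}0&\text{if }\alpha'=\alpha+w\text{ and }i'=i,\\ \delta&\text{if }B_{\alpha\alpha'}>0,\\ 1&\text{otherwise.}\end{cases}$$

We apply Lemma B.1 with $M=K$ and $\bar s=R$. Put $q=e^{-s(1-\delta)}$, $Z=2(1-q)+Kq\in[2,K]$ and $\lambda=2(1-q)/Z$. Define

$$c(s)=\frac{e^{s\delta}}{kZ},\qquad A(s)=\lambda\,B\otimes\frac{\mathbf 1_k\mathbf 1_k^\top}{k}+(1-\lambda)\frac{\mathbf 1_n\mathbf 1_n^\top}{n}.$$

The entries of $A(s)$ are at most $1/k=K/n$. Condition 2 holds because $\lambda$ increases with $s$ and $\cos(\pi/K)\le1-K^{-2}$.

The matrices $A(s)$ and $c(s)e^{-sC}$ agree except at entries of cost zero. Each row and column has at most one such entry, and there the difference is at most $c(s)$. Since $1/n\le c(s)\le K^{-16}/2$, condition 3 holds. Hence all entries of cost one are deleted.

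Under any plan, $\alpha'-\alpha$ has mean zero. It equals $w$ on entries of cost zero, and is at least $-1$ on entries of cost $\delta$. A surviving plan thus puts mass at most $1/(w+1)$ on entries of cost zero, so $\widehat W\ge\delta-1/w$.

An unrestricted plan can use all the entries of cost zero and match the last $w$ row blocks to the first $w$ column blocks. This gives $W\le w/K=1/w$. Therefore $\widehat W-W\ge\delta-2/R$, and $R\delta=\log n-34\log w$. ∎

## C Metric Costs

For $P_{ij}=e^{u_i+v_j-sC_{ij}}$, put $m=(u+v)/2$ and $g=(u-v)/2$. Then

$$P_{ij}=e^{m_i+m_j+g_i-g_j-sC_{ij}},\qquad e^{2m_i}=P_{ii}e^{sC_{ii}}. \tag{8}$$

A long edge can stay above the threshold only if $g$ varies strongly. We bound this variation through the flow across level sets, in the spirit of the co-area proof of Cheeger's inequality.

**Lemma C.1.** *Let $C_{ij}=d(x_i,y_j)$ with all $C_{ii}\le r$, and let $\{x_i\}$ be $\rho$-connected with covering number $N$. Let $s,\zeta>0$ satisfy $s\rho\le1/10$ and $sr\le\zeta\le1/100$. Suppose that the matrix (8) is the sum of a doubly stochastic matrix and a nonnegative matrix of total mass at most $\zeta/n$. Then all $P_{ii}\ge0.9/n$, and $\operatorname{osc}g\le80\zeta N$.*

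*Proof.* All row and column sums lie in $[1,1.01]$. If $d(x_i,x_{i'})\le\rho$, rows $i,i'$ therefore agree entrywise within a factor $1.01e^{2s\rho}\le1.3$. Likewise, columns $i,i'$ agree within a factor $1.01e^{2s(\rho+2r)}\le1.3$. Thus $\omega_{ij}=P_{ij}+P_{ji}$ varies by a factor less than 2 on each product of two cells.

The triangle inequality gives $C_{kj}\le C_{ki}+C_{ii}+C_{ij}$, so $P_{ii}P_{kj}\ge e^{-2sr}P_{ij}P_{ki}$. Summing over $j,k$ yields $P_{ii}\ge0.9/n$. Hence $\omega_{ij}\ge1/n$ whenever $d(x_i,x_j)\le\rho$.

Fix $\theta\in(\min g,\max g)$. Let $T=\{i:g_i>\theta\}$ and $\Omega=\sum_{i\in T,j\notin T}\omega_{ij}$. Connectedness gives $\Omega\ge1/n$. A doubly stochastic matrix has zero net flow out of $T$, so

$$\sum_{i\in T,\,j\notin T}\omega_{ij}\tanh(g_i-g_j+\sigma_{ij})=\sum_{i\in T,\,j\notin T}(P_{ij}-P_{ji})\le\zeta\Omega. \tag{9}$$

Here $\sigma_{ij}=s(C_{ji}-C_{ij})/2$, and $|\sigma_{ij}|\le sr\le\zeta$.

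Call $i$ *close* if $|g_i-\theta|\le5\zeta$. We claim that more than $1/8$ of the points of some cell are close. Suppose not.

Take two cells, possibly equal, with fractions $p$ and $q$ of their points in $T$. The fraction of pairs in their product that $T$ separates is

$$X=p(1-q)+q(1-p).$$

It satisfies $X\ge\min(p,1-p)$ and $X\ge\min(q,1-q)$. Let $\alpha\le1/8$ be the fraction of the first cell that is close and in $T$. Let $\alpha'\le1/8$ be the fraction of the second that is close and outside $T$. There are three cases:

- If $p\le1/2$, then $\alpha\le p\le X$.
- If $q\ge1/2$, then $\alpha'\le1-q\le X$.
- Otherwise $X\ge1/2\ge\alpha$.

In each case $\alpha\alpha'\le X/8$, and the same holds with the cells exchanged. So pairs of close points form at most a quarter of the separated pairs in every product of cells. They therefore carry at most half of $\Omega$.

Every other pair in (9) has $g_i-g_j>5\zeta$. The left side of (9) is then at least $\Omega(\tanh4\zeta-\zeta)/2>\zeta\Omega$. This contradiction proves the claim.

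For each cell, the fraction of close points has integral $10\zeta$ over $\theta\in\mathbb R$. Summing over cells gives $(\operatorname{osc}g)/8\le10\zeta N$. ∎

### C.1 Proof of Theorem 4.3

Put $\bar s=1/(10\rho)$ and $\zeta=\min\{1/100,R/(1600N)\}$. Then $\bar sr\le\zeta$, $80\zeta N\le R/20$ and $\zeta\ge1/(100n)$. We prove by induction that, while $s_t\le\bar s$,

$$S_t\supseteq\{(i,j):s_tC_{ij}\le R/2\},\qquad e^{-R/4}\le\Gamma^{(t+1)}_{ij}e^{s_tC_{ij}}\le e^{R/20}\ \text{ on }S_t. \tag{10}$$

This holds for $t=0$. Assume it for $t-1$. An entry with $s_tC_{ij}\le R/2$ is at least $e^{-3R/4}$ before truncation, which proves the inclusion.

For $\lambda\in[0,1]$, multiply the entries of $e^{-s_tC}$ outside $S_t$ by $\lambda$. The support always contains the diagonal and all pairs with $d(x_i,x_j)\le\rho$. These matrices are therefore fully indecomposable. They have doubly stochastic scalings, whose potentials $(u,v)$ are unique up to opposite constants. By the implicit function theorem, the potentials can be chosen continuous in $\lambda$.

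Form the full matrix (8) from these potentials, with $s=s_t$. Since $P_{ii}\le1$, we have $e^{2m_i}\le e^{0.01}$. If $\operatorname{osc}g\le R/10$, the mass of $P$ outside $S_t$ is at most

$$n^2e^{0.01+R/10-R/2}\le\frac1{100n^2}\le\frac\zeta n$$

by (2). Lemma C.1 then gives $\operatorname{osc}g\le R/20$.

At $\lambda=1$ the matrix $P$ is doubly stochastic, so the lemma applies directly. As $\operatorname{osc}g$ is continuous and cannot lie in $(R/20,R/10]$, it is at most $R/20$ at $\lambda=0$ too.

At $\lambda=0$ we have $n\Gamma^{(t+1)}=P$ on $S_t$, and $0.9/n\le e^{2m_i}\le e^{0.01}$. Now (8) and (2) give (10).

At the first $t$ with $s_t>\bar s$, every entry with $C_{ij}\ge11R\rho$ is at most $e^{R/20-11R/10}<\tau$ before truncation. ∎

### C.2 Proof of Corollary 4.4

Two points of a hairpin at distance less than $D$ lie on one segment or on two perpendicular segments. Thus

$$\|z_a-z_b\|<D\quad\Longrightarrow\quad|a-b|\le\sqrt2\,\|z_a-z_b\|. \tag{11}$$

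Since $\widehat W\ge W$, we may assume $n>300^2R$. Take a hairpin of length $n$ and width $D=198\sqrt{nR}$, and set $x_i=z_{i-1}$, $y_i=z_i$. Moving $z_0$ to $z_n$ and fixing the other points gives $W\le D/n$.

Here $r=1$. For $\rho=18\sqrt{n/R}$ we have $N\le2n/\rho$, so Theorem 4.3 applies, with $11R\rho=D$. Under any plan, the index of $z$ increases by one on average. Hence (11) gives $\widehat W\ge1/\sqrt2$, and $198\sqrt2<300$. ∎

### C.3 Proof of Proposition 5.2

Let $\eta=10^{-3}$ and $Z=5001+\eta$. After multiplying plans by $Z$, all marginal entries equal $1$ or $1+\eta$.

Let $s\le1$, and suppose that a full matrix (8) exceeds such a plan by a nonnegative matrix of mass at most $10^{-10}$. The triangle inequality gives $P_{ii}\ge1/5002$, as in Lemma C.1. We claim that $\operatorname{osc}g\le40$.

Consider a gap of size $\Delta$ between consecutive values of $g$, and let $T$ be the set of points above it. Let $X$ be the mass sent from $T$ to its complement, and $Y$ the mass sent back. Symmetry of $C$ gives $Y\le e^{-2\Delta}X$, and the marginals give $X-Y\le\eta+10^{-10}$.

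Some two consecutive points of the hairpin are separated by $T$. Their rows agree within a factor $1.002e^2$, and every column is separated from one of them. Hence $X+Y\ge e^{-2}/1.002$, and

$$\tanh\Delta\le\frac{X-Y}{X+Y}<0.0075.$$

There are at most 5000 gaps, each smaller than $0.008$. This proves the claim.

Now repeat the induction of Section C.1 for $s_t\le1$, with (10) replaced by

$$S_t\supseteq\{(i,j):s_tC_{ij}\le400\},\qquad e^{-60}\le\Gamma^{(t+1)}_{ij}e^{s_tC_{ij}}\le e^{40}\ \text{ on }S_t.$$

The inclusion persists because $460<R$. The interpolating scalings exist and are continuous, since the support contains the tridiagonal, and some plan is positive exactly there. All $P_{ii}\le1$, so $\operatorname{osc}g\le80$ bounds the mass outside $S_t$ by $Z^2e^{-320}<10^{-10}$. The claim and continuity give $\operatorname{osc}g\le40$, and (8) gives the stated bounds.

At the first $s_t>1$, entries with $C_{ij}\ge800$ fall below $e^{-760}<\tau$. Every plan increases the index by $5000\eta/Z$ on average, so (11) gives $\widehat W\ge5000\eta/(\sqrt2Z)$. The direct move gives $W\le800\eta/Z$. ∎

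## D Proof of Theorem 5.1

Sort both samples by angle, and let $z_i$ be the point of angle $2\pi i/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

$$r_n:=\max_i\max\{\|x_i-z_i\|,\|y_i-z_i\|\}=O_P(n^{-1/2}).$$

For (a), it suffices to show that all surviving chords have length $o(1)$, since such a chord is $1-o(1)$ times its arc.

**Part (a), exact steps.** Put $\kappa=(R/\sqrt n)^{1/4}\to0$ and $\rho=\kappa/R$. Then $N\le7/\rho$ for large $n$. Both $\rho$ and $R\rho^2=n^{-1/2}\kappa^{-2}$ are of larger order than $n^{-1/2}$. Also $r\le2r_n$, and consecutive $x_i$ are within $2r_n+2\pi/n$ of each other. Theorem 4.3 thus applies with probability tending to one, and deletes all chords of length at least $11\kappa$.

**Part (a), arbitrary $L$.** We apply Lemma B.1 with $\bar s=n^{1/35}$ and $M=c_0\bar s$, for a large absolute constant $c_0$. Put

$$C^0_{ij}=\|z_i-z_j\|,\qquad Z(s)=\sum_je^{-sC^0_{ij}},\qquad c(s)=1/Z(s),\qquad A(s)=c(s)e^{-sC^0}.$$

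Let $J=\lfloor n/(2\pi\bar s)\rfloor$. A chord spanning $j\le n/2$ steps has length between $4j/n$ and $2\pi j/n$. Hence

$$(2J+1)/e\le Z(\bar s)\le1+n/(2\bar s).$$

Since $Z$ decreases, condition 1 follows.

The matrices $A(s)$ are symmetric circulants. Their eigenvalues are $\lambda_k(s)=\mathbb E_s\cos k\theta$, where $\theta\in(2\pi/n)\mathbb Z_n$ has weight proportional to $e^{-2s|\sin(\theta/2)|}$. We have the Fourier expansion

$$-2|\sin(\theta/2)|=-\frac4\pi+\sum_{l\ge1}a_l\cos l\theta,\qquad a_l=\frac{8}{\pi(4l^2-1)}>0.$$

Thus $\lambda_k'(s)=\sum_la_l\operatorname{Cov}_s(\cos k\theta,\cos l\theta)$.

These covariances are nonnegative by the following argument of Ginibre (1970). Write two independent copies of $\theta$ as $\varphi\pm\psi$, where $\varphi,\psi$ are multiples of $\pi/n$ of equal parity, taken modulo $2\pi$. The covariance is a positive multiple of

$$\sum_{\varphi,\psi}\sin k\varphi\,\sin l\varphi\,\sin k\psi\,\sin l\psi\;\exp\Big(2s\sum_ja_j\cos j\varphi\cos j\psi\Big).$$

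Expanding the exponential turns the sum over each parity class into a sum of squares. Hence each nontrivial $\lambda_k$ is nondecreasing from $\lambda_k(0)=0$.

For $1\le k\le n/2$ and $\vartheta=2\pi k/n$,

$$1-\lambda_k(\bar s)\ge\frac1{eZ(\bar s)}\sum_{|j|\le J}(1-\cos j\vartheta).$$

If $J\vartheta\le\pi$, the sum is at least $J^3\vartheta^2/8$. Otherwise it is at least $J$, because $|\sum_{|j|\le J}\cos j\vartheta|\le\pi/\vartheta<J$. In both cases $1-\lambda_k(\bar s)$ is at least an absolute constant times $\bar s^{-2}$. This gives condition 2.

Finally, $|C_{ij}-C^0_{ij}|\le2r_n$. The norms in condition 3 are therefore at most $e^{2\bar sr_n}-1$. This is $o_P(M^{-16})$, because $17/35<1/2$. Lemma B.1 deletes all chords of length at least $R/\bar s=o(1)$.

**Part (b).** Let $F_n$ be the difference of the two empirical distribution functions on $[0,2\pi]$. Cabrelli and Molter (1995) show that

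$$W_{\rm arc}=\min_{a\in\mathbb R}\int_0^{2\pi}|F_n(\theta)-a|\,d\theta.$$

Let $G=F_n-a$ for a minimizing $a$.

By Donsker's theorem, $\sqrt nF_n$ converges in law to a multiple of a Brownian bridge, which is almost surely continuous and nonconstant. So there is $\ell>0$ such that, for large $n$, the following both hold with probability at least $1-p$:

- $\sup|F_n|<1/(\ell\sqrt n)$.
- The infimum of $F_n$ on some interval of length $\ell$ exceeds its supremum on another by more than $2\ell/\sqrt n$.

On one of these two intervals, say $I$, the function $G$ has constant sign and $|G|\ge\ell/\sqrt n$.

Let $f$ be 1-Lipschitz for the chord distance. Then $|f'|\le1$ almost everywhere, and $|\int_If'|\le2\sin(\ell/2)$. Split $\pm\ell n^{-1/2}\mathbf 1_I$ off $G$, with the sign of $G$ on $I$. This gives

$$\Big|\int f\,d(\mu-\nu)\Big|=\Big|\int f'G\,d\theta\Big|\le W_{\rm arc}-\frac{\ell}{\sqrt n}\big(\ell-2\sin(\ell/2)\big).$$

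By Kantorovich duality, the right side bounds $W$. Since also $W\le W_{\rm arc}\le2\pi/(\ell\sqrt n)$, part (b) follows.

**Part (c).** Theorem 4.2, applied to $C/2$ and $\beta_t/2$, gives $\widehat W-W=o(n^{-1/2})$. Moreover $W\ge|\int\cos\theta\,d(\mu-\nu)|$. By the central limit theorem, $\sqrt nW$ is bounded away from zero in probability. Hence $\widehat W/W\to1$ in probability. ∎
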